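# How Far a Given Number of Edges Can Reduce the Cost of Correlated Group Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the edge-faulty model of Nikpey, Kim, Chen, Sarkar and Saeedi Bidokhti, each edge of a known graph on $n$ nodes survives with probability $r$, and each resulting component is defective with probability $p$. Their bounds for trees, grids and block models improve as the number of edges grows. We ask how large the improvement can be over *all* graphs with at most $dn/2$ edges.

Fix an integer $d\ge2$ and $r\in(0,1)$, and let $p\to0$ with $np\to\infty$. We show that for exact recovery the best such graph needs $(\kappa_d(r)+o(1))\,np\log_2(1/p)$ adaptive tests in expectation. Here $\kappa_d(r)$ is the number of finite components per node in the percolated $d$-regular tree. When $\alpha pn$ errors are allowed on average, we find the optimal constant in three cases: $\alpha\le(1-r)^d$; $d=2$; and $r\ge r_d$ for an explicit threshold $r_d\le5/6$ with $r_d=O(\log d/d)$.

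The main step is an extremal inequality for percolation. Every graph of average degree at most $d$, however irregular, breaks into at least $\kappa_d(r)\,n$ components in expectation, for every $r$. Regular graphs of large girth attain this bound asymptotically.

## 1 Introduction

Group testing identifies the defective members of a population by testing pools, where a pool is positive exactly when it contains a defective [Dor43, AJS19]. Suppose that $n$ items are independently defective with probability $p$, where $p\to0$ and $np\to\infty$. Then $(1+o(1))\,np\log_2(1/p)$ adaptive tests are necessary on average, and binary splitting attains this [Hwa72]. Correlation between the items can lower the cost.

Nikpey et al. [NKC+22] study correlation that comes from a graph with faulty edges, in a model related to that of Arasli and Ulukus [AU21]. They measure its benefit by an *improvement factor*: the number of independent items to which the problem reduces, divided by $n$. Up to terms depending on the allowed error, they achieve the factor $\log(1/r)$ for trees and $(1-r)\log(1/r)$ for the grid, which has about twice as many edges. Dense block models do better still. Later work gives algorithms for arbitrary priors, with guarantees in terms of entropy [NSS24].

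This progression raises an extremal question: what is the best improvement factor that a given number of edges can provide? The lower bounds of [NKC+22] count components. They give about $(1-r)n$ components for graphs with $n+O(1)$ edges. For the grid with $r\le1/3$ they give a series expression equal to $(1-3r)n$, by comparison with a subcritical branching process. This comparison needs a bound on the maximum degree, so it does not exclude the possibility that hubs, or some other uneven use of the edges, do much better.

Several known results on percolation and spin systems are close to ours. A component of a graph is dominated by a component of its universal covering tree [BS96], which can be described by message passing [KNZ14]. This settles the component count for regular graphs. For an irregular graph it leaves a nonlinear system that depends on the whole graph. Alon, Hoory and Linial [AHL02] compare the covering tree with the regular tree of the same average degree, but they count non-backtracking walks rather than components.

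Ruozzi [Ruo13] proves that the Bethe approximation is a lower bound for the ferromagnetic Potts model. Bencs, Borbényi and Csikvári [BBC22] show that large girth is extremal among regular graphs for the random-cluster model with cluster weight at least 2; see [RC26] for other weights. We borrow from these works the idea of using a Bethe functional as a lower bound, and we prove the version needed for percolation directly.

In network reliability one fixes the numbers of nodes and edges and maximizes the probability of remaining connected. The best graph can then depend on $r$ [LS24], and regular graphs of high girth are favored when failures are rare [BCHB26]. We are not aware of an earlier bound on the expected number of components that depends only on the average degree and is sharp above the percolation threshold.

### 1.1 The Model

Let $G=(V,E)$ be a simple graph on $n$ nodes, and let $0<r<1$. Each edge is independently *open* with probability $r$, and the open edges form the graph $G_r$. Each component of $G_r$ is independently defective with probability $p$, and its nodes inherit its state. The tester knows $G$, $r$ and $p$, but does not see $G_r$.

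As in [NKC+22], $\mathrm{CrltOPT}(G,r,p,\epsilon)$ is the least expected number of tests of an algorithm that mispredicts at most $\epsilon n$ nodes in expectation. Algorithms may be adaptive and randomized. When $\epsilon\ge p$ no test is needed, so we write $\epsilon=\alpha p$ with $0\le\alpha<1$. Exact recovery is the case $\alpha=0$.

### 1.2 Contributions

Let $\mathcal G(n,d)$ be the set of graphs with $n$ nodes and at most $dn/2$ edges, and let $C(G_r)$ be the number of components of $G_r$. Our central result (Theorem 3.2) is that, for every real $d\ge 2$ and every $r$,
$$\mathbb E[C(G_r)]\ \ge\ \kappa_d(r)\,n\qquad\text{for all }G\in\mathcal G(n,d),$$
where $\kappa_d(r)$ is given by (1) below. For integer $d$, regular graphs of large girth attain this bound asymptotically, for all $r$ at once. For $r>1/(d-1)$, every asymptotically optimal sequence of graphs looks locally like the $d$-regular tree (Theorem 3.4).

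For fixed integer $d$ and fixed $r,\alpha$, we then determine the limit of
$$\min_{G\in\mathcal G(n,d)}\ \frac{\mathrm{CrltOPT}(G,r,p,\alpha p)}{np\log_2(1/p)}$$
as $p\to0$ and $np\to\infty$, in the following cases (Theorem 5.3).

| Range | Best improvement factor | Attained by |
|---|---|---|
| $d\ge2$, all $r$, $\alpha\le(1-r)^d$ | $\kappa_d(r)-\alpha$ | regular graphs of large girth |
| $d\ge3$, $r\ge r_d$, all $\alpha$ | $\kappa_d(r,\alpha)$, defined in (2) | regular graphs of large girth |
| $d=2$, all $r$, all $\alpha$ | $\max\{1-r-\alpha,0\}$ | the star |

The thresholds satisfy $r_3\le5/6$, $r_d\le0.7$ for $d\ge4$, and $r_d=O(\log d/d)$. Some threshold is necessary, since the second row is false for $r\le1/(d-1)$.

For example, with the grid's budget of $2n$ edges, the best factor for exact recovery is $1-2r$ when $r\le1/3$. It is about $0.0902$ at $r=1/2$, and it is asymptotic to $(1-r)^4$ as $r\to1$.

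### 1.3 Methods and Ideas

Fano's inequality reduces the lower bounds to statements about component sizes. We cannot compare these with the regular tree one size at a time. A large star, for instance, has almost no components of size two.

Instead we define a function of one variable $y_v$ per node, where $y_v$ plays the role of the probability that $v$ lies in a finite component of the covering tree. The function is a sum of node terms and edge terms. After a small perturbation, its maximizer solves the message-passing equations, and its maximum is at most the expected number of components. Every choice of the variables therefore gives a lower bound. A constant choice gives a bound that depends only on the numbers of nodes and edges.

For larger errors we need the whole distribution of component sizes. Here we show that, for $r\ge r_d$, the small components gained at nodes of low degree outweigh those lost near nodes of high degree. The matching algorithm first learns the size of a defective component cheaply, and locates it only if it is large enough.

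## 2 Preliminaries and Notations

We write $q=1-r$, $\log=\log_2$ and $1/\infty=0$. The degree of $v$ in $G$ is $d_v$, and its component in $G_r$ is $K_v$. Thus $C(G_r)=\sum_v1/|K_v|$.

For real $d\ge2$, let $x$ be the smallest solution in $[0,1]$ of $x=(q+rx)^{d-1}$. Note that $x>0$. Define
$$z=q+rx,\qquad \kappa_d(r)=z^d-\frac{dr}{2}x^2. \tag{1}$$

Now let $d$ be an integer. Percolate the infinite tree in which every node has degree $d$, and let $S$ be the size of the root's component. Then $x$ is the extinction probability of a branching process with offspring law $\mathrm{Bin}(d-1,r)$. Hence $z$ is the probability that a given edge at the root does not begin an infinite open path, and $\Pr[S<\infty]=z^d$. Also $z=1$ exactly when $r\le1/(d-1)$. We check in Section 2.1 that $\kappa_d(r)=\mathbb E[1/S]$. Define
$$\kappa_d(r,\alpha)=\max_{0\le\lambda\le1}\Big(\mathbb E\big[\min\{\lambda,1/S\}\big]-\lambda\alpha\Big). \tag{2}$$

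Since $\Pr[S=1]=q^d$, the expectation in (2) is at most $\kappa_d(r)-(1-\lambda)q^d$, with equality at $\lambda=1$. It is also at most $\lambda z^d$, and is asymptotic to this as $\lambda\to0$. Therefore
$$\kappa_d(r,\alpha)=\kappa_d(r)-\alpha\ \text{ if }\alpha\le q^d,\qquad\qquad \kappa_d(r,\alpha)>0\iff\alpha<z^d. \tag{3}$$

The next lemma follows [NKC+22] in revealing the components to the tester. It also keeps track of their sizes.

**Lemma 2.1.** *For every graph $G$, every $p\le1/2$ and every $\lambda\in[0,1]$,*
$$\mathrm{CrltOPT}(G,r,p,\alpha p)\ \ge\ p\log\frac1p\,\Big(\sum_v\mathbb E\big[\min\{\lambda,1/|K_v|\}\big]-\lambda\alpha n\Big)-np.$$

*Proof.* Let $\rho$ be the algorithm's random bits, $Y$ its sequence of test results, and $X$ the vector of states. Given $\rho$, the possible values of $Y$ form a prefix-free set. So the expected number of tests is at least $H(Y\mid\rho)\ge I(X;Y\mid\rho,G_r)$.

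Condition on $\rho$ and $G_r$. The states $X_K$ of the components are independent, so $I(X;Y)\ge\sum_K I(X_K;Y)$. Let $e_K$ be the smallest conditional error probability of a node of $K$, and put $\beta_K=\min\{1,e_K/p\}$. With $h$ the binary entropy, Fano's inequality gives
$$I(X_K;Y)\ \ge\ h(p)-h(\beta_Kp)\ \ge\ (1-\beta_K)\,p\log(1/p)-p.$$
The second step uses $\beta\log(1/\beta)\le1$ and the fact that $-(1-t)\log(1-t)$ increases on $[0,1/2]$.

Moreover $1-\beta_K\ge\min\{1,\lambda|K|\}-\lambda|K|\beta_K$. Sum over the at most $n$ components and take expectations. The error constraint gives $\mathbb E\sum_K|K|\beta_K\le\alpha n$, which completes the proof. ∎

### 2.1 The Covering Tree

Let $T_v$ be the tree whose nodes are the non-backtracking walks in $G$ starting at $v$. Each walk is joined to its one-step extensions, and the root is the walk of length zero. Percolate $T_v$ with parameter $r$, let $\widetilde K_v$ be the root's component, and put
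$$\widetilde C=\sum_v\mathbb E\big[1/|\widetilde K_v|\big].$$
The following coupling is standard [BS96]. We include it because we use the construction again later.

**Lemma 2.2.** *There is a coupling with $|K_v|\le|\widetilde K_v|$. In particular, $\mathbb E[C(G_r)]\ge\widetilde C$.*

*Proof.* Explore $K_v$ from $v$, each time querying an unqueried edge from a reached node to an unreached one. Associate each reached node with the walk by which it was reached. The queried edges then correspond to distinct edges of $T_v$. Give these the observed states, and give all other edges of $T_v$ fresh independent states. This is percolation on $T_v$, and $K_v$ injects into $\widetilde K_v$. ∎

Below we use the convention $w^\infty=0$, also for $w=1$. Let $\delta_v$ be the number of open edges at the root of $T_v$.

**Lemma 2.3.** *For $0<w\le1$,*
$$\sum_v\mathbb E\Big[w^{|\widetilde K_v|}\big(1-\tfrac12\delta_v\big)\Big]=\sum_v\mathbb E\Big[w^{|\widetilde K_v|}\big/|\widetilde K_v|\Big].$$

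*Proof.* Write
$$\sum_v\mathbb E\big[w^{|\widetilde K_v|}\delta_v\big]=\sum_v\sum_{\gamma\in T_v}\mathbb E\Big[\mathbf 1\{\gamma\in\widetilde K_v\}\,\frac{w^{|\widetilde K_v|}}{|\widetilde K_v|}\,\delta_v\Big].$$
If $\gamma$ ends at $u$, then rerooting $T_v$ at $\gamma$ gives $T_u$, and the old root becomes the reverse of $\gamma$. Reversal is a bijection on non-backtracking walks. We may therefore replace $\delta_v$ on the right by the number of open edges at $\gamma$. On a finite component these numbers sum to $2(|\widetilde K_v|-1)$, and the identity follows. ∎

Apply the lemma to a $d$-regular graph with $w=1$. The probability that a given root edge is open and $S<\infty$ is $rx^2$. Hence $\mathbb E[1/S]=z^d-\frac{dr}2x^2=\kappa_d(r)$.

## 3 A Lower Bound for Graphs with a Given Number of Edges

In this section we bound $\widetilde C$ from below by a variational expression. We then evaluate that expression in terms of the number of edges.

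### 3.1 A Variational Inequality

For $a,b>0$, consider the equations
$$a=\xi(q+r\xi'),\qquad b=\xi'(q+r\xi). \tag{4}$$
They have a unique positive solution, which is smooth in $(a,b)$. Indeed, with $t=r\xi\xi'$ they become $q\xi=a-t$, $q\xi'=b-t$ and $q^2t=r(a-t)(b-t)$. The last equation has exactly one root in $(0,\min\{a,b\})$, and this root is simple. Using this solution, define the symmetric function
$$\psi(a,b)=a\ln(q+r\xi')+b\ln(q+r\xi)-r\xi\xi'.$$
By (4), the right side is stationary in $\xi$ and $\xi'$. Consequently
$$\frac{\partial\psi}{\partial a}=\ln(q+r\xi'). \tag{5}$$

**Theorem 3.1.** *For every graph $G$ and every $\mathbf y\in(0,1]^V$,*
$$\widetilde C\ \ge\ B(\mathbf y):=\sum_{v\in V}y_v(1-\ln y_v)+\sum_{uv\in E}\psi(y_u,y_v).$$

The function $B$ is a percolation analogue of the Bethe free energy written in node marginals [WT01]. The link between its stationary points and message passing parallels [YFW05].

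*Proof.* Fix a vector $\mathbf y^0\in(0,1]^V$ and a number $w\in(0,1)$. Put
$$B_w(\mathbf y)=B(\mathbf y)+(\ln w)\sum_vy_v.$$
Choose $0<\eta<\min\{wq^n,\min_vy^0_v\}$, and let $\mathbf y$ maximize $B_w$ on $[\eta,1]^V$. We show that $B_w(\mathbf y)\le\widetilde C$. Then $B_w(\mathbf y^0)\le\widetilde C$, and letting $w\to1$ proves the theorem.

*Step 1: first-order conditions.* For an edge $uv$, let $(x_{v\to u},x_{u\to v})$ be the solution $(\xi,\xi')$ of (4) for $(a,b)=(y_v,y_u)$. Put $z_{u\to v}=q+rx_{u\to v}$. Then
$$y_v=x_{v\to u}\,z_{u\to v},\qquad y_v-y_u=q\,(x_{v\to u}-x_{u\to v}). \tag{6}$$
By (5),
$$\frac{\partial B_w}{\partial y_v}=\ln\Big(\frac w{y_v}\prod_{u\sim v}z_{u\to v}\Big).$$
Since $z_{u\to v}\ge q$, this derivative is positive when $y_v=\eta$. So every $y_v$ exceeds $\eta$, and every partial derivative is nonnegative at $\mathbf y$. Together with (6), this gives
$$y_v\le w\prod_{u\sim v}z_{u\to v},\qquad x_{v\to u}\le w\prod_{u'\sim v,\ u'\ne u}z_{u'\to v}, \tag{7}$$
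with equality in both whenever $y_v<1$.

*Step 2: every $x_{v\to u}$ is at most 1.* Suppose not. Among the ordered pairs with $x_{v\to u}>1$, choose one with $y_v$ largest. By (7), some neighbor $u'$ of $v$ has $x_{u'\to v}>1$. Since $x_{u'\to v}z_{v\to u'}=y_{u'}\le1$, we get $z_{v\to u'}<1$, and so $x_{v\to u'}<1$. Now (6) gives $y_{u'}>y_v$, which contradicts the choice of the pair.

It follows from (7) that $y_v\le w<1$ for all $v$. Hence (7) holds with equality everywhere.

*Step 3: identifying the solution.* Let $\widetilde K_{v\to u}$ be the root's component in $T_v$ after the branch through $u$ is removed. Iterating the second equality in (7) $k$ times gives
$$x_{v\to u}=\mathbb E\big[w^{N_k}\,\Pi_k\big].$$
Here $N_k$ counts the nodes of $\widetilde K_{v\to u}$ at depth less than $k$. The product $\Pi_k$ has one factor for each of its nodes at depth $k$, namely the $x$-value from that node to its parent.

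By Step 2, $0\le\Pi_k\le1$. If the component is finite, then $w^{N_k}\Pi_k=w^{|\widetilde K_{v\to u}|}$ for large $k$. If it is infinite, then $w^{N_k}\Pi_k\le w^k$. Bounded convergence gives $x_{v\to u}=\mathbb E[w^{|\widetilde K_{v\to u}|}]$. By independence of the branches,
$$y_v=\mathbb E\big[w^{|\widetilde K_v|}\big],\qquad r\sum_{u\sim v}x_{v\to u}x_{u\to v}=\mathbb E\big[w^{|\widetilde K_v|}\delta_v\big].$$

*Step 4: the value of the maximum.* The logarithmic terms of $B_w(\mathbf y)$ add up to $\sum_vy_v\,\partial B_w/\partial y_v=0$. By Step 3 and Lemma 2.3,
$$B_w(\mathbf y)=\sum_vy_v-r\sum_{uv\in E}x_{v\to u}x_{u\to v}=\sum_v\mathbb E\Big[w^{|\widetilde K_v|}\big/|\widetilde K_v|\Big]\le\widetilde C.\qquad∎$$

### 3.2 The Expected Number of Components

**Theorem 3.2.** *For every real $d\ge2$, every $r\in(0,1)$ and every $G\in\mathcal G(n,d)$,*
$$\mathbb E[C(G_r)]\ \ge\ \widetilde C\ \ge\ \kappa_d(r)\,n.$$

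*Proof.* The first inequality is Lemma 2.2. For the second, take $x,z$ from (1), and set every $y_v$ equal to $y=xz=z^d$. The solution of (4) at $(y,y)$ is $\xi=\xi'=x$. So Theorem 3.1 gives
$$\widetilde C\ \ge\ ny(1-d\ln z)+|E|\,(2y\ln z-rx^2). \tag{8}$$
The coefficient of $|E|$ is negative, so we may replace $|E|$ by $dn/2$. The logarithms cancel, leaving $n(y-drx^2/2)=n\kappa_d(r)$. ∎

Taking $\lambda=1$ in Lemma 2.1 gives the following bound, which is not asymptotic.

**Corollary 3.3.** *For every real $d\ge2$, every $G\in\mathcal G(n,d)$ and every $p\le1/2$,*
$$\mathrm{CrltOPT}(G,r,p,\alpha p)\ \ge\ (\kappa_d(r)-\alpha)\,np\log(1/p)-np.$$

We next describe the graphs for which Theorem 3.2 is tight. Call a sequence of graphs *locally $d$-tree-like* if, for every fixed $g$, all but $o(n)$ nodes have the same radius-$g$ ball as the root of the $d$-regular tree.

**Theorem 3.4.** *Fix an integer $d\ge2$ and $r\in(0,1)$, and consider a sequence of graphs $G\in\mathcal G(n,d)$ with $n\to\infty$. If the sequence is locally $d$-tree-like, then $\mathbb E[C(G_r)]=(\kappa_d(r)+o(1))\,n$. If $r>1/(d-1)$, the converse also holds.*

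*Proof.* Suppose the radius-$g$ ball at $v$ is that of the regular tree. Then $\Pr[|K_v|=j]=\Pr[S=j]$ for $j\le g$. So $\mathbb E[1/|K_v|]$ is within $1/g$ of $\kappa_d(r)$, which proves the first claim.

For the converse, note that $z<1$. By Theorem 3.2, both $\widetilde C-n\kappa_d(r)$ and $\mathbb E[C(G_r)]-\widetilde C$ are $o(n)$.

Let $U=\{v:d_v<d\}$. At the constant vector $y=z^d$ we have $\partial B/\partial y_v=(d-d_v)\ln(1/z)$. Increase $y_v$ by $\eta\le1-y$ for each $v\in U$. This changes $|U|$ node terms and at most $d|U|$ edge terms, all with bounded second derivatives. By Theorem 3.1,
$$\widetilde C\ \ge\ n\kappa_d(r)+|U|\big(\eta\ln(1/z)-O_{d,r}(\eta^2)\big).$$
A small fixed $\eta$ shows that $|U|=o(n)$. Since $\sum_v d_v\le dn$, the total excess of the degrees above $d$ is at most $d|U|$. Hence the nodes of degree other than $d$ number $o(n)$ and have total degree $o(n)$.

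Next suppose that $v$ lies on a cycle of length at most $\ell$ whose nodes all have degree $d$. With probability at least $r^\ell q^{d\ell}$, the cycle is open and all other edges touching it are closed. In that event, the exploration in Lemma 2.2 leaves one edge of the cycle unqueried. A copy of this edge in $T_v$ is attached to the explored part and is open with probability $r$, in which case $|\widetilde K_v|>|K_v|$. Thus
$$\mathbb E\big[1/|K_v|\big]-\mathbb E\big[1/|\widetilde K_v|\big]\ \ge\ \frac{r^{\ell+1}q^{d\ell}}{\ell(\ell+1)}.$$
The left side is nonnegative for every node, so only $o(n)$ nodes lie on such cycles.

Take $\ell=2g+1$. The nodes of the two exceptional kinds number $o(n)$ and have total degree $o(n)$. All other nodes have degree $d$, so only $o(n)$ nodes are within distance $g$ of an exceptional one. Every remaining node has the required ball. ∎

**Remark 3.5.** Inequality (8) is linear in $|E|$. Hence $\mathbb E[C(G_r)]\ge\kappa_d(r)n$ also holds for a random graph with at most $dn/2$ edges in expectation, such as a stochastic block model.

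**Remark 3.6.** Give the edges of a connected graph independent uniform lengths in $[0,1]$. Its minimum spanning tree has expected length $\int_0^1(\mathbb E[C(G_r)]-1)\,dr$. This was evaluated for regular graphs of large girth in [BFM98]. Theorems 3.2 and 3.4 show that, for fixed integer $d$, those graphs asymptotically minimize it among all connected graphs in $\mathcal G(n,d)$.

## 4 A Lower Bound for Larger Errors

Corollary 3.3 will turn out to be tight for $\alpha\le q^d$, where the whole error budget can be spent on single-node components. For larger $\alpha$ we compare the distributions of component sizes.

Let $d\ge3$ be an integer and let $r>1/(d-1)$. Put $s=rz^{d-2}=rx/z$. Then
$$z=\frac q{1-s},\qquad s(1-s)^{d-2}=rq^{d-2},\qquad s<r.$$
The function $t(1-t)^{d-2}$ increases up to $t=1/(d-1)$ and decreases afterwards. So $s<1/(d-1)$, and $s$ decreases to $0$ as $r$ increases to $1$. Since $q^d\le\kappa_d(r)\le z^d$, this also shows that $\kappa_d(r)\sim q^d$ as $r\to1$.

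Consider the condition
$$\frac{r^2}{q}\ \ge\ \frac1{1-s}+\frac{1+2s}{(1-s)^d\,(1-(d-1)s)}-2. \tag{9}$$
As $r$ runs from $1/(d-1)$ to $1$, the left side increases and the right side decreases from $\infty$ to $0$. So (9) holds exactly on an interval $[r_d,1)$, and this defines $r_d$.

**Lemma 4.1.** *We have $r_3\le5/6$, $r_d\le0.7$ for $d\ge4$, and $r_d=O(\log d/d)$.*

*Proof.* For $d=3$ and $r=5/6$ we have $s=1/6$, and (9) reads $25/6\ge2.656$.

For $d\ge4$ and $r=0.7$, the number $\sigma=0.7\cdot3^{2-d}$ is less than $0.1$, so $\sigma(1-\sigma)^{d-2}\ge rq^{d-2}$. Hence $s\le\sigma$, which gives $s\le0.08$, $(d-1)s\le0.24$ and $ds\le0.32$. The right side of (9) is then at most $1/0.92+1.16/(0.68\cdot0.76)-2<1.34$. The left side exceeds $1.63$.

Finally, let $d$ be large and $r=3\ln d/d$. Since $(1-s)^{d-2}\ge1/e$, we have $s\le e\,rq^{d-2}=O(r/d^3)$. The right side of (9) is $O(ds)=o(r^2)$. ∎

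**Theorem 4.2.** *Let $d\ge3$ be an integer, let $r\ge r_d$, and let $G\in\mathcal G(n,d)$. Then for every $k\ge1$,*
$$\sum_v\Pr[|K_v|\le k]\ \ge\ n\Pr[S\le k].$$

*Proof.* Put $\Delta_v=\Pr[|\widetilde K_v|\le k]-\Pr[S\le k]$. By Lemma 2.2 it suffices to show that $\sum_v\Delta_v\ge0$. Call $v$ *heavy* if $d_v>d$, and *light* otherwise. The bound on the number of edges gives
$$D:=\sum_{v\text{ heavy}}(d_v-d)\ \le\sum_{v\text{ light}}(d-d_v).$$

*Heavy nodes.* If $d_v=d+i$, the root of $T_v$ is isolated with probability $q^{d+i}$. Using $z\ge q$ and $1-q^i\le i(1-q)$, we get
$$\Delta_v\ \ge\ q^{d+i}-z^d\ \ge\ -i\,(z^d-q^{d+1}). \tag{10}$$

*Light nodes.* Let $d_v=d-i$ with $i\ge0$. In $T_v$, mark each walk that ends at a heavy node and visits only light nodes before that. Delete all descendants of marked nodes. Then attach new branches so that every node has degree $d$. The result is a $d$-regular tree $T'_v$. Percolate it, using the same states as in $T_v$ on common edges. Its root component $K'_v$ has size distributed as $S$.

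Each of the following two disjoint events implies $|\widetilde K_v|\le k$.

- The component $K'_v$ has at most $k$ nodes and contains no marked node. In this case $\widetilde K_v\subseteq K'_v$.
- All $d-i$ original edges at the root are closed, and $K'_v$ is infinite. In this case $|\widetilde K_v|=1$.

The second event has probability $q^{d-i}(1-z^i)$. This is at least $iq^{d-1}(1-z)$, because $q\le z\le 1$.

A path of length $\ell$ in the regular tree has $(d-2)\ell+d$ edges leaving it. So the probability that $K'_v$ is finite and contains a given node at depth $\ell$ is $r^\ell z^{(d-2)\ell+d}=z^ds^\ell$. Let $M_\ell(v)$ count the marked nodes at depth $\ell$. A union bound gives
$$\Delta_v\ \ge\ i\,q^{d-1}(1-z)-z^d\sum_{\ell\ge1}M_\ell(v)\,s^\ell. \tag{11}$$

*Summing over the nodes.* The reverse of a marked walk starts at a heavy node and then visits only light nodes. Therefore
$$\sum_{v\text{ light}}M_\ell(v)\ \le\ (d-1)^{\ell-1}\sum_{u\text{ heavy}}d_u\ \le\ (d-1)^{\ell-1}(d+1)D.$$
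Adding (10) and (11) over all nodes, we obtain
$$\sum_v\Delta_v\ \ge\ D\Big(q^{d-1}(1-z)+q^{d+1}-z^d\,\frac{1+2s}{1-(d-1)s}\Big).$$
Divide the bracket by $q^d$, and substitute $z=q/(1-s)$ and $q+1/q=2+r^2/q$. The result is the left side of (9) minus the right side, which is nonnegative. ∎

The function $j\mapsto\min\{\lambda,1/j\}$ is nonincreasing and tends to zero, so it is a nonnegative combination of the indicators $\mathbf 1\{j\le k\}$. Lemma 2.1 and Theorem 4.2 therefore give the following.

**Corollary 4.3.** *Let $d\ge3$ be an integer and let $r\ge r_d$. For every $G\in\mathcal G(n,d)$, every $\alpha$ and every $p\le1/2$,*
$$\mathrm{CrltOPT}(G,r,p,\alpha p)\ \ge\ \kappa_d(r,\alpha)\,np\log(1/p)-np.$$

## 5 Matching Upper Bounds

Throughout this section $d$, $r$ and $\alpha$ are fixed, while $p\to0$ and $np\to\infty$.

### 5.1 Regular Graphs of Large Girth

**Theorem 5.1.** *For every integer $d\ge2$, there are graphs $G\in\mathcal G(n,d)$ with*
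$$\mathrm{CrltOPT}(G,r,p,\alpha p)\ \le\ (\kappa_d(r,\alpha)+o(1))\,np\log(1/p).$$

*Proof.* Fix a large integer $g$. Let $F$ be a $d$-regular graph of girth greater than $2g+1$. Such a graph exists for all $d\ge2$ and $g$ [ES63]. Let $b$ be its number of nodes. Let $G$ consist of $\lfloor n/b\rfloor$ disjoint copies of $F$ and fewer than $b$ isolated nodes. We test the isolated nodes individually.

We first choose a nondecreasing function $\phi$, where $\phi(j)$ will be the probability of locating a component of size $j$.

If $\alpha\ge z^d$, let $\phi(j)=\mathbf 1\{j>g\}$. If $\alpha<z^d$, let $k$ be the least integer with $\Pr[S\le k]>\alpha$, and assume $g\ge k$. Set $\phi(j)=0$ for $j<k$ and $\phi(j)=1$ for $j>k$, and choose $\phi(k)$ so that $\mathbb E[1-\phi(S)]=\alpha$. Then
$$\frac{\phi(j)}j=\min\Big\{\frac1k,\frac1j\Big\}-\frac{1-\phi(j)}k,$$
so $\mathbb E[\phi(S)/S]\le\kappa_d(r,\alpha)$ by (2).

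For a node $v$ in a copy of $F$, we have $\Pr[|K_v|=j]=\Pr[S=j]$ for all $j\le g$. In both cases it follows that
$$\mathbb E\big[1-\phi(|K_v|)\big]\le\alpha,\qquad \mathbb E\Big[\frac{\phi(|K_v|)}{|K_v|}\Big]\le\kappa_d(r,\alpha)+\frac1g. \tag{12}$$

Split the copies into batches of $L=\big\lceil1/(p\sqrt{\log(1/p)})\big\rceil$, with the last batch possibly smaller. Process each batch as follows.

1. For each node $u$ of $F$, pool all copies of $u$ in the batch. Let $A$ be the number of positive results among these $b$ tests.
2. With probability $1-\phi(A)$, declare the whole batch non-defective and stop.
3. Otherwise, pool all remaining copies in the batch. If the result is negative, declare them non-defective and stop. If it is positive, find a copy containing a defective by binary search, test its $b$ nodes individually, remove it, and repeat this step.

Errors occur only in Step 2. If $v$ is defective, then $A\ge|K_v|$. So by (12), $v$ is mispredicted with probability at most $\alpha p$.

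To count the tests, condition on $G_r$ and on a given component $K$ being defective. With probability at least $1-Lbp$, no other component of its batch is defective, and then $A=|K|$. By (12), the expected number of defective components in batches that reach Step 3 is at most
$$np\,\big(\kappa_d(r,\alpha)+1/g+Lbp\big).$$
Each of them accounts for at most $\log L+b+2$ tests. Each batch uses at most $b+1$ further tests, for a total of $O_b(1+np\sqrt{\log(1/p)})$.

Since $Lp\to0$, the expected number of tests is at most $(\kappa_d(r,\alpha)+1/g+o(1))\,np\log(1/p)$. Letting $g$ grow sufficiently slowly completes the proof. ∎

### 5.2 The Star

**Theorem 5.2.** *If $G$ is the star on $n$ nodes, then*
$$\mathrm{CrltOPT}(G,r,p,\alpha p)\ \le\ \max\{q-\alpha,0\}\,np\log(1/p)+O(np).$$

*Proof.* Test the center. If it is defective, test every leaf. This costs at most $np$ tests in expectation.

Otherwise, the leaves are independently defective with probability $qp$. Declare $\min\{n-1,\lfloor\alpha n/q\rfloor\}$ of them non-defective, which causes at most $\alpha pn$ errors in expectation. The other leaves contain at most $\max\{q-\alpha,0\}\,np$ defectives in expectation. Split these leaves into groups of $\lceil1/p\rceil$ and find their defectives by repeated binary search. This takes one test per group and $\log(1/p)+O(1)$ tests per defective. ∎

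### 5.3 The Best Improvement Factor

**Theorem 5.3.** *Fix an integer $d\ge2$, $r\in(0,1)$ and $\alpha\in[0,1)$. As $p\to0$ and $np\to\infty$,*
$$\min_{G\in\mathcal G(n,d)}\frac{\mathrm{CrltOPT}(G,r,p,\alpha p)}{np\log(1/p)}\ \longrightarrow\ \begin{cases}\kappa_d(r)-\alpha&\text{if }\alpha\le(1-r)^d,\\[2pt] \kappa_d(r,\alpha)&\text{if }d\ge3\text{ and }r\ge r_d,\\[2pt] \max\{1-r-\alpha,0\}&\text{if }d=2.\end{cases}$$

*Proof.* The first case follows from Corollary 3.3, Theorem 5.1 and (3). The second follows from Corollary 4.3 and Theorem 5.1. The third follows from Corollary 3.3 and Theorem 5.2, because $\kappa_2(r)=1-r$. ∎

**Remark 5.4.** The limit is not always $\kappa_d(r,\alpha)$. Suppose that $r\le1/(d-1)$ and $q\le\alpha<1$. The star belongs to $\mathcal G(n,d)$ and has limiting factor $0$, while $\kappa_d(r,\alpha)>0$ by (3). So the threshold $r_d$ is within a factor $O(\log d)$ of the smallest possible. Hubs can thus beat regular graphs of large girth when many errors are allowed, although to first order they never do so for exact recovery.

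## 6 Conclusion

For every integer average degree and every fixed $r$, we found the best improvement factor that an edge-faulty graph can offer for exact recovery of rare defectives. We also found the full trade-off with the average error for $d=2$ and for $r\ge r_d$. The underlying inequality is that no graph has fewer expected components per node than the regular tree of the same average degree.

Three cases remain open. For non-integer $d$, Theorem 3.2 holds, but we have no matching construction above the percolation threshold. For $d\ge3$, $r<r_d$ and $\alpha>(1-r)^d$, we know in general only that the best factor lies between $\kappa_d(r)-\alpha$ and $\kappa_d(r,\alpha)$. Finally, our bounds match only as $p\to0$, and we do not know which graphs are best when $p$ is a constant.
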